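# Interpolation Properties Have Factorial Cost in Linear Real Arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model checkers use collections of Craig interpolants that must fit together along a path or a tree. Gurfinkel, Rollini and Sharygina study interpolation systems that guarantee this while computing each interpolant from the two sets of conjuncts it separates, and they ask for an extension of their framework to first-order theories. We determine the worst-case cost of the guarantee in quantifier-free linear real arithmetic without if-then-else terms. We construct $n+1$ formulae of polynomial size such that every tree over them has a tree interpolant of polynomial size. Yet every system with the tree interpolation property returns an interpolant with at least $(2n-3)!!$ atoms, and every system with the path interpolation property returns one with at least $n!/2$ atoms. Both gaps are optimal up to a polynomial factor. For simultaneous abstraction, the worst-case gap is $n^{(1-o(1))n}$. In propositional logic, we prove a gap of $2^{n^{\Omega(1)}}$ at every fixed circuit depth $d\ge2$, and a superpolynomial gap for general circuits unless every inconsistent pair has a polynomial-size interpolant.

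## 1 Introduction

Craig interpolation is a standard source of abstractions in verification [7]. An *interpolant* of an inconsistent pair $(A,B)$ is a consequence of $A$ that contradicts $B$ and mentions only variables occurring in both.

A verification algorithm usually needs interpolants for several cuts of one conjunction $\phi_0\wedge\dots\wedge\phi_n$, linked by implications. Refining a spurious trace calls for *path interpolation* (PI). Abstracting several components at once calls for *simultaneous abstraction* (SA). Summarizing nested procedure calls requires *tree interpolation* (TI). Gurfinkel, Rollini and Sharygina [1] name these requirements *collectives*.

There are two ways to meet a collective. One can give the whole tree to the interpolator and ask for a solution tailored to it. Alternatively, as in [1], one can use an *interpolation system that has the property*. Such a system is called on each cut separately, and its answers fit together in whichever tree the cuts came from. The paper [1] determines which of the propositional Labeled Interpolation Systems (LISs) of [3] have each property, observes that the collectives do not raise their algorithmic complexity, and leaves first-order theories as an open problem.

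This paper asks how much larger the interpolants must become when one takes the second way instead of the first. Let $\tau$ be the least size that suffices for *every* tree over $\phi_0,\dots,\phi_n$ when each tree is solved separately.

*Contribution 1:* We determine the worst-case gap in linear real arithmetic (LRA). It is tight up to a polynomial factor for TI and PI, and tight in the exponent for SA (see §3 and §4).

| Property | Sufficient size, for every instance | Necessary atoms, for some LRA instance with $\tau=n^{O(1)}$ |
|---|---|---|
| TI | $O((2n-1)!!\cdot\tau)$ | $(2n-3)!!$ |
| PI | $O(n!\cdot\tau)$ | $n!/2$ |
| SA | $O(\mathrm{Bell}(n)\cdot\tau)$ | $n^{(1-o(1))n}$ |

Here $(2n-3)!!=1\cdot3\cdots(2n-3)$ counts the rooted binary trees with $n$ labeled leaves, and $\mathrm{Bell}(n)\le n^n$ counts the partitions of $n$ elements. In the worst case, a system pays one atom for each tree in which it might be used.

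*Contribution 2:* The lower bound holds even if just one interpolant is chosen without knowledge of the tree. To keep all interpolants polynomial, that choice must depend on all but $O(\log n)$ of the $\Theta(n\log n)$ bits that describe the tree (see §4).

*Contribution 3:* In propositional logic, we prove an unconditional gap for bounded-depth interpolants, on CNFs with short resolution refutations. For general circuits, we prove a superpolynomial gap assuming that Craig interpolants do not always have polynomial size. For families of three systems with binary generalized simultaneous abstraction (BGSA), this assumption is also necessary (see §5).

**Related Work.** The closest works are [1] and its predecessor [2]. Asadi et al. [4] carry their question to LRA and classify the Farkas-based algorithms by whether they have TI. Christ and Hoenicke [5] extract tree interpolants from a single SMT proof. These works establish which algorithms have a property. To our knowledge, no lower bound on the cost of having it was known.

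Rümmer, Hojjat and Kuncak [6] solve recursion-free Horn clauses by an exponential expansion, and our upper bounds adapt that idea. Their hardness results concern deciding solvability, which for a collective is just the inconsistency of the conjunction. Known size lower bounds, such as those of Mundici [8] (see [9]) and of Singh et al. [10], exhibit a cut that is hard on its own. In our instances, no cut and no tree is hard.

We use several standard tools. The description of a tree by its triplets comes from phylogenetics [11]. The hybrid argument is due to Goldwasser and Micali [12], and Krajíček [13] uses hard-to-distinguish NP pairs against a different form of interpolation. The passage from weak distinguishers to a threshold circuit follows [14]. The difficulty of separating even from odd numbers in LRA is folklore.

## 2 Interpolation Systems

In this section we recall the collectives and define the two costs that we compare.

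**Formulae.** We work in propositional logic and in LRA. An LRA formula is a Boolean combination of *atoms* $\sum_i c_ix_i\bowtie c$, with rational coefficients and ${\bowtie}\in\{\le,<,=\}$. There are no if-then-else terms. The size $|\phi|$ is the number of gates of $\phi$ as a circuit over its atoms, plus the total length of the atoms. Our LRA lower bounds count only distinct atoms, so they hold however the Boolean structure is represented.

**Instances and Tables.** Let $[n]=\{1,\dots,n\}$ and $N=\{0\}\cup[n]$. An *instance* is an inconsistent $\Phi=\{\phi_0,\dots,\phi_n\}$, of size $|\Phi|=\sum_i|\phi_i|$. For $S\subseteq N$, let $\phi_S=\bigwedge_{i\in S}\phi_i$. A variable is *shared at $S$* if it occurs in both $\phi_S$ and $\phi_{N\setminus S}$. An *interpolant for $S$* is an interpolant of $(\phi_S,\phi_{N\setminus S})$. A *table* assigns to every $S\subseteq N$ an interpolant $I_S$ for $S$. In particular, $I_\emptyset\equiv\top$ and $I_N\equiv\bot$.

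As in [1], an *interpolation system* is a function $Itp$ from inconsistent pairs to interpolants, where a conjunction is treated as the set of its conjuncts. A system therefore defines the table $I_S=Itp(\phi_S\mid\phi_{N\setminus S})$. For a proof-based system, one refutation of $\Phi$ is fixed for all cuts. We place no limit on running time.

**Collectives.** A table has

- *PI* if $I_S\wedge\phi_T\implies I_{S\cup T}$ for all disjoint $S,T$;
- *SA* if $\bigwedge_{S\in\mathcal P}I_S\implies\bot$ for every partition $\mathcal P$ of $N$;
- *BGSA* if $I_S\wedge I_T\implies I_{S\cup T}$ for all disjoint $S,T$.

If a system has one of these properties in the sense of [1], then so does its table. BGSA implies PI and SA. For single systems, it is equivalent to TI, to generalized simultaneous abstraction, and to state-transition interpolation [1, Theorem 1]. Lower bounds for BGSA thus cover all of these.

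For a property $P$, let $\mathrm{cost}_P(\Phi)$ be the least $s$ such that some table with $P$ has all entries of size at most $s$.

**Tree Interpolants.** A family of sets is *laminar* if any two members are nested or disjoint. A *tree on $M$* is a laminar family of nonempty subsets of $M$ that contains $M$ and in which each non-singleton member is the disjoint union of two members, its *children*. There are $(2|M|-3)!!$ such trees for $|M|\ge2$.

For a tree $H$ on $N$, an *$H$-interpolant* consists of formulae $J_S$, $S\in H$, over the variables shared at $S$, such that
$$\phi_i\implies J_{\{i\}},\qquad J_S\wedge J_T\implies J_{S\cup T}\ \text{ for siblings }S,T,\qquad J_N=\bot .$$
Chaining these implications shows that each $J_S$ is an interpolant for $S$. Let $\tau(\Phi)$ be the least $s$ such that every tree $H$ has an $H$-interpolant with all formulae of size at most $s$.

Binary trees lose no generality. In any tree interpolation problem whose nodes carry disjoint groups of the $\phi_i$, the index sets of the subtrees are laminar. The nonempty ones therefore belong to some tree $H$, and an $H$-interpolant solves the problem. This includes all path interpolation and simultaneous abstraction problems over $\Phi$.

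## 3 Cost of Collectives in General

The results of this section apply to both logics. We first bound the cost of a table from above, and then give the construction behind all our lower bounds.

**Upper Bounds.** Solutions for the individual trees can be merged into a table.

**Theorem 1.** *For every instance $\Phi=\{\phi_0,\dots,\phi_n\}$, with $\tau=\tau(\Phi)$,*
$$\mathrm{cost}_{BGSA}(\Phi)=O((2n-1)!!\,\tau),\qquad \mathrm{cost}_{PI}(\Phi)=O(n!\,\tau),\qquad \mathrm{cost}_{SA}(\Phi)=O(\mathrm{Bell}(n)\,\tau).$$

*Proof.* For every tree $H$ on $N$, fix an $H$-interpolant $J^H$ with formulae of size at most $\tau$. We define $I_S$ for $\emptyset\ne S\ne N$. Each definition gives an interpolant for $S$, since interpolants are closed under nonempty conjunctions and disjunctions.

(BGSA) Let
$$I_S=\bigvee_{D\text{ a tree on }S}\ \bigwedge_{H\supseteq D}J^H_S .$$
Each $H$ appears at most once. Suppose an assignment satisfies $I_S$ through $D$ and $I_T$ through $D'$. Then $D''=D\cup D'\cup\{S\cup T\}$ is a tree on $S\cup T$. In every $H\supseteq D''$, the sets $S,T$ are siblings and $J^H_S,J^H_T$ are true, so $J^H_{S\cup T}$ is true. This gives $I_{S\cup T}$, or a contradiction if $S\cup T=N$.

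(PI) For an ordering $\pi$ of $N$, let $H(\pi)$ consist of the singletons and the nonempty initial segments of $\pi$. Let
$$I_S=\bigvee_{\rho\text{ an ordering of }S}\ \bigwedge_{\pi\text{ starting with }\rho}J^{H(\pi)}_S .$$
There are $|S|!\,(n+1-|S|)!\le n!$ terms. If $I_S$ holds through $\rho$, and $\phi_i$ holds with $i\notin S$, then $I_{S\cup\{i\}}$ holds through $\rho$ followed by $i$. Again this is a contradiction if $S\cup\{i\}=N$. PI follows by induction on $|T|$.

(SA) Extend each partition $\mathcal P$ of $N$ to a tree $H(\mathcal P)$, and let $I_S=\bigwedge_{\mathcal P\ni S}J_S^{H(\mathcal P)}$. There are at most $\mathrm{Bell}(n)$ terms, and $\bigwedge_{S\in\mathcal P}J^{H(\mathcal P)}_S$ is inconsistent. ∎

**Triplets and Codes.** A *triplet* $q=ab|c$ consists of distinct $a,b,c\in[n]$, with $a,b$ unordered. We put $X_q=\{a,b\}$ and $Y_q=\{c,0\}$. A set $S\subseteq N$ *separates* $q$ if it includes one of $X_q,Y_q$ and is disjoint from the other. A family of sets *displays* $q$ if one of its members separates $q$. It displays a set of triplets if it displays each of them.

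Two different triplets on the same three elements *conflict*. A *code* is a collection of subsets of a set $Q$ of triplets, called *codewords*, such that for any two distinct codewords, some triplet of one conflicts with some triplet of the other.

**Lemma 1.** *A laminar family displays at most one codeword of a code.*

*Proof.* Suppose $S$ separates $ab|c$ and $S'$ separates $ac|b$. Their intersections with $\{a,b,c,0\}$ are two-element sets with exactly one common element. So $S$ and $S'$ are neither nested nor disjoint. ∎

**The Construction.** Take Boolean variables $y=(y_q)_{q\in Q}$, and identify an assignment to $y$ with a subset of $Q$. Besides a code, the construction has two ingredients.

1. An inconsistent pair $A(z,w)$, $B(z,y)$, where $z$ lists the common variables. Every $y_q$ occurs in $B$, and $B$ implies that $y$ is a codeword.
2. An inconsistent pair $U(x,u)$, $V(x,v)$ of satisfiable formulae, where $x$ lists the common variables.

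For each $q\in Q$, make copies $U_q=U(x_q,u_q)$ and $V_q=V(x_q,v_q)$ on fresh variables. Define, for $a\in[n]$,
$$\phi_0=A\wedge\bigwedge_{q\in Q}V_q,\qquad\quad \phi_a=B\ \wedge\bigwedge_{q:\,a\in X_q}(y_q\to U_q)\ \wedge\bigwedge_{q:\,a\in Y_q}V_q. \tag{1}$$

The variables $u_q$ occur only in the formulae indexed by $X_q$, and the variables $v_q$ only in those indexed by $Y_q$. Together these formulae imply $\neg y_q$. A tree that does not display $q$ can derive $\neg y_q$ simply by passing conjuncts upwards. A cut that separates $q$ hides both $u_q$ and $v_q$, so deriving $\neg y_q$ across it amounts to interpolating $(U,V)$.

Each tree can therefore cheaply eliminate every codeword except the one it displays, and it needs $A$ for that codeword only. A table must serve all trees, so its entry $I_{\{0\}}$ must deal with all their codewords. Lemmas 2 and 4 make this precise. Their proofs are in Appendix A.

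**Lemma 2.** *Every instance $\Phi$ of the form (1) has $\tau(\Phi)=O(|\Phi|)$. More precisely, every tree $H$ has an $H$-interpolant whose formulae are constants or conjunctions of the following: conjuncts shown in (1), literals $\neg y_q$, and at most one formula $B(z,\sigma)$ or $\neg B(z,\sigma)$ with $\sigma$ a codeword.*

**Layouts.** We treat the three collectives together. A *layout* $\mathcal L$ is a laminar family of nonempty subsets of $[n]$ that contains $[n]$. The *children* of $S\in\mathcal L$ are the maximal members properly included in $S$, and $\mathrm{own}(S)$ is the set of elements of $S$ lying in no child.

An interpolant $I$ for $\{0\}$ *extends along* $\mathcal L$ if there are formulae $K_S$, $S\in\mathcal L$, over the variables shared at $S$, such that $K_{[n]}=\neg I$ and
$$\phi_{\mathrm{own}(S)}\wedge\bigwedge_{T\text{ a child of }S}K_T\implies K_S\qquad\text{for all }S\in\mathcal L. \tag{2}$$
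The $K_S$ with $S\ne[n]$ are the *inner formulae*.

**Lemma 3.** *The entry $I_{\{0\}}$ of a table extends*

1. *along every tree on $[n]$, if the table has BGSA;*
2. *along every layout that is a chain, if the table has PI;*
3. *along $\{[n]\}\cup\mathcal P$ for every partition $\mathcal P$ of $[n]$ into at least two blocks, if the table has SA.*

*The inner formulae are entries of the table or their negations.*

*Proof.* For (1) and (3), take $K_S=I_S$ for $S\ne[n]$. In (1), the condition at the root uses $I_{\{0\}}\wedge I_{[n]}\implies\bot$. For (2), take $K_S=\neg I_{N\setminus S}$. Each required implication is then a contrapositive of PI. ∎

Fix finitely supported distributions $\mu$ on the models of $U$ and $\nu$ on the models of $V$. A formula has *advantage at most $\varepsilon$* if the following holds for every $q$ and every fixing of all variables other than $x_q$: the probabilities that it is true when $x_q$ is drawn from $\mu$ and when $x_q$ is drawn from $\nu$ differ by at most $\varepsilon$.

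An interpolant for $\{0\}$ mentions only $z$ and the variables $\xi=(x_q,v_q)_{q\in Q}$. We write it as $I(z,\xi)$, and draw the pairs $(x_q,v_q)$ independently from $\nu$.

**Lemma 4.** *Let $I$ be an interpolant for $\{0\}$ in an instance of the form (1).*

1. *If $A(z^*,w)$ is satisfiable, then $I(z^*,\xi)$ holds for every $\xi$ in the support.*
2. *Suppose $I$ extends along a layout that displays the codeword $\sigma$, with inner formulae of advantage at most $\varepsilon$. If $B(z^*,\sigma)$ holds, then $\Pr_\xi[I(z^*,\xi)]\le\varepsilon|\sigma|$.*

## 4 Cost of Collectives in Linear Real Arithmetic

We now instantiate the construction so that each codeword costs one atom. We then choose codes with many codewords.

**Even and Odd Numbers.** For $b\in\{0,1\}$, let
$$E^b_\ell(x,u)\;=\;\bigwedge_{i=1}^{\ell}(u_i=0\vee u_i=1)\ \wedge\ x=b+\sum_{i=1}^{\ell}2^iu_i .$$
Its projection on $x$ is $\{2c+b: c=0,\dots,2^\ell-1\}$. We use one elementary fact.

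> (∗) If a formula has $s$ atoms and all variables except $x$ are fixed, then there are at most $s$ integers $c$ for which it takes different values at $x=2c$ and $x=2c+1$.

Indeed, each atom is then constant or compares $x$ with a single threshold. That threshold lies in at most one of the disjoint intervals $[2c,2c+1]$.

Given a code over $Q$, let $m=|Q|\ge1$, and let $C(y)$ state that $y$ is a codeword. Here $y_q$ is a real variable, which as a proposition stands for the atom $y_q=1$. The *arithmetic instance* of the code is (1) with
$$A=E^1_m(z,w),\qquad B=C(y)\wedge E^0_m(z,y),\qquad U=E^0_{3m}(x,u),\qquad V=E^1_{3m}(x,v).$$
Since $m\le n^3$, both the size of this instance and its $\tau$ are polynomial in $n+|C|$, by Lemma 2.

**Theorem 2.** *Let $I$ be an interpolant for $\{0\}$ in an arithmetic instance, and let $\Sigma$ be a set of codewords. Suppose that, for each $\sigma\in\Sigma$, $I$ extends along a layout displaying $\sigma$. Then $I$ or one of the inner formulae has at least $|\Sigma|$ atoms.*

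*Proof.* Since $|\Sigma|\le2^m$, we may assume that every inner formula has at most $2^m$ atoms. Let $\mu$ and $\nu$ be uniform on the models of $U$ and $V$. By (∗), every inner formula has advantage at most $2^m/2^{3m}=2^{-2m}$.

For $\sigma\in\Sigma$, let $z_\sigma$ be the even number satisfying $B(z_\sigma,\sigma)$. These numbers are distinct. By Lemma 4(2),
$$\Pr_\xi[\,I(z_\sigma,\xi)\text{ for some }\sigma\in\Sigma\,]\le 2^m\cdot 2^{-2m}\cdot m<1 .$$
Fix $\xi$ in the support such that every $I(z_\sigma,\xi)$ is false. By Lemma 4(1), every $I(z_\sigma+1,\xi)$ is true. By (∗), $I$ has at least $|\Sigma|$ atoms. ∎

**TI and PI.** Let $Q$ be the set of all triplets. The codewords are the sets that contain exactly one of the three triplets on each three-element subset of $[n]$. This is a code, and $C$ has polynomial size. Let $\Phi_n$ be its arithmetic instance.

**Theorem 3.** *For $n\ge3$, the LRA instance $\Phi_n$ has size $n^{O(1)}$ and $\tau(\Phi_n)=n^{O(1)}$. Every table with BGSA has an entry with at least $(2n-3)!!$ atoms. Every table with PI has an entry with at least $n!/2$ atoms.*

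*Proof.* Let $H$ be a tree on $[n]$. Given three elements, the least member of $H$ containing them has a child containing exactly two of them. So $H$ displays a triplet on these elements, and only one, by the proof of Lemma 1. The triplets displayed by $H$ thus form a codeword.

This codeword determines $H$. A set $S\subseteq[n]$ with $|S|\ge2$ belongs to $H$ if and only if $H$ displays every $ab|c$ with $a,b\in S$ and $c\notin S$. The forward direction is immediate. If $S\notin H$, let $R$ be the least member including $S$. Choose $a,b\in S$ in different children of $R$, and $c\in R\setminus S$. Every member containing $a$ and $b$ also contains $c$, so $ab|c$ is not displayed.

The $(2n-3)!!$ trees therefore display distinct codewords. Lemma 3(1) and Theorem 2 give the first bound.

For PI, the nonempty final segments of an ordering of $[n]$ form a chain. Adding the singletons, which separate no triplet, turns the chain into a tree. This tree determines the ordering up to an exchange of its last two elements. So the chains display $n!/2$ distinct codewords, and Lemma 3(2) and Theorem 2 apply. ∎

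Since $(2n-1)!!=(2n-1)\cdot(2n-3)!!$, both bounds match Theorem 1 up to a polynomial factor.

**SA.** Fix $2\le k<n$. Let $Q$ consist of the triplets $aj|j'$ with $a>k$ and distinct $j,j'\le k$. Each map $g:\{k+1,\dots,n\}\to[k]$ gives the codeword
$$\sigma_g=\{\,aj|j'\in Q : j=g(a)\,\}.$$
If $g(a)=j$ and $g'(a)=j'\ne j$, then $aj|j'\in\sigma_g$ conflicts with $aj'|j\in\sigma_{g'}$. So this is a code. The formula $C$ lists $k$ alternatives for each $a$ and has polynomial size. Let $\Phi_{n,k}$ be the arithmetic instance.

**Theorem 4.** *For $2\le k<n$, the LRA instance $\Phi_{n,k}$ has size $n^{O(1)}$ and $\tau(\Phi_{n,k})=n^{O(1)}$. Every table with SA has an entry with at least $k^{n-k}$ atoms. For $k=\lceil n/\ln n\rceil$, this is $n^{(1-o(1))n}$.*

*Proof.* The partition of $[n]$ into the blocks $\{j\}\cup g^{-1}(j)$, $j\in[k]$, displays $\sigma_g$. Apply Lemma 3(3) and Theorem 2. ∎

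**Partial Knowledge of the Tree.** In Theorem 2, the inner formulae may depend on the whole layout. Only $I$ is shared between layouts. This gives a tradeoff for interpolators that choose this one formula from $b$ bits of information about the tree.

**Corollary 1.** *For each tree $H$ on $[n]$, choose an $(H\cup\{\{0\},N\})$-interpolant of $\Phi_n$. If at most $2^b$ different formulae are used at $\{0\}$, then one of the chosen formulae has at least $(2n-3)!!/2^b$ atoms.*

*Proof.* Some formula is used at $\{0\}$ for at least $(2n-3)!!/2^b$ trees. It extends along each of them, as in Lemma 3(1). Apply Theorem 2. ∎

Polynomial size thus requires $b\ge\log_2((2n-3)!!)-O(\log n)$.

**Ordered Conjunctions.** SA remains exponentially expensive if the system receives its conjuncts as an ordered list without brackets. Take $\Phi_{n,k}$ with $n=2k-1$, listed in the order $0,1,k+1,2,k+2,\dots,2k-1,k$. For each of the $2^{k-1}$ maps with $g(k+j)\in\{j,j+1\}$, all blocks are intervals of this list. The call for $\{0\}$ is the same for all these maps, so Theorem 2 gives $2^{(n-1)/2}$ atoms. For PI, the order of the list is the path itself, so there it is essential that conjunctions are sets.

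**Minimal Inconsistency.** Theorems 3 and 4 remain true for instances in which every proper subset of the $\phi_i$ is satisfiable. Take fresh atoms $h,e_1,\dots,e_n$ on distinct fresh variables, and put $\psi_0=\bigvee_a\neg e_a$ and $\psi_a=e_a$. Replace $\phi_i$ by $(h\to\phi_i)\wedge(h\vee\psi_i)$. Every proper subset is then satisfiable with $h$ false.

An $H$-interpolant $J$ becomes $(h\to J_S)\wedge(h\vee J'_S)$, where $J'_S$ is $\bigwedge_{a\in S}e_a$ if $0\notin S$, and $\bigvee_{a\notin S}\neg e_a$ otherwise. Conversely, making all fresh atoms true turns a table for the new instance into a table for the old one, with the same properties and no more atoms.

## 5 Cost of Collectives in Propositional Logic

The strongest interpolants form a table with BGSA, and they have polynomial size if $\mathsf{NP}\subseteq\mathsf{P/poly}$. An unconditional superpolynomial bound for general circuits would therefore separate these classes. We instead reduce an arbitrary interpolation problem to finding a table for an instance on which every tree is easy.

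**The Reduction.** Let $A(z,w)$, $B_0(z,t)$ be an inconsistent pair of satisfiable formulae, with $t=(t_1,\dots,t_p)$ and $p\ge1$. Let $n=2p+1$, and name the elements of $[n]$ as $r,a_1,b_1,\dots,a_p,b_p$.

Let $Q$ consist of the conflicting triplets $q_i=a_ir|b_i$ and $q'_i=b_ir|a_i$, for $i\in[p]$. For $t\in\{0,1\}^p$, the codeword $\sigma_t$ contains $q_i$ if $t_i=1$, and $q_i'$ otherwise. All its triplets are separated by the single set
$$S_t=\{r\}\cup\{a_i:t_i=1\}\cup\{b_i:t_i=0\}.$$
Let $\Psi(A,B_0)$ be the instance (1) in which $(U,V)$ is a renamed copy of $(A,B_0)$ and
$$B=B_0(z,y_{q_1},\dots,y_{q_p})\wedge\bigwedge_{i=1}^p(y_{q_i}\oplus y_{q'_i}).$$
Its size is $O(p(|A|+|B_0|))$.

**Lemma 5.** *Let $I$ be an interpolant for $\{0\}$ in $\Psi(A,B_0)$. Suppose that, for every $t$, $I$ extends along a layout containing $S_t$. Let $\mathcal F$ be the set of functions obtained from $I$ and the inner formulae by fixing all variables except $z$, or all except one $x_q$, and possibly negating. Regard them as functions of $z$. Then for all distributions $\mu$ on the models of $A$ and $\nu$ on the models of $B_0$, some $f\in\mathcal F$ satisfies*
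$$\Pr_\mu[f]-\Pr_\nu[f]\ge\frac1{p+1}.$$

*Proof.* If some inner formula has advantage greater than $1/(p+1)$, we are done. Otherwise, Lemma 4(2) gives $\Pr_\xi[I(z^*,\xi)]\le p/(p+1)$ for every model $(z^*,t)$ of $B_0$. By averaging, some $\xi$ in the support has $\Pr_{\nu}[I(z,\xi)]\le p/(p+1)$. For this $\xi$, Lemma 4(1) gives $\Pr_\mu[I(z,\xi)]=1$. ∎

**Bounded Depth.** We use Håstad's theorem [15]: for every fixed $d\ge2$, an unbounded fan-in circuit of depth $d$ and size $s$ has correlation at most $2^{-\Omega(p/(\log s)^{d-1})}$ with the parity of $p$ bits.

**Theorem 5.** *For every $p\ge3$, there is an instance consisting of $2p+2$ CNFs, with $O(p^2)$ clauses of width at most four, such that:*

1. *it has a resolution refutation with $O(p)$ steps;*
2. *every tree $H$ has an $H$-interpolant consisting of CNFs with $O(p^2)$ clauses;*
3. *for fixed $d\ge2$, every table of depth-$d$ circuits that has PI or SA has an entry of size $2^{\Omega((p/\log p)^{1/(d-1)})}$.*

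*Proof.* Read indices cyclically in $[p]$. Let $A$ state that $z_i=w_i\oplus w_{i+1}$ for all $i$. Let $B_0$ state that $z_1=1\oplus t_1\oplus t_2$, and that $z_i=t_i\oplus t_{i+1}$ for $i>1$. Both are 3-CNFs, and their projections on $z$ are the strings of even and of odd parity. Take $\Psi(A,B_0)$, writing $y_q\to U_q$ by adding $\neg y_q$ to each clause of $U_q$.

(1) Add the $i$th equations of $A$ and $B_0$, and sum the results for $i=1,\dots,p$. This yields $0=1$. Each addition involves a bounded number of variables, so it takes a bounded number of resolution steps.

(2) Apply Lemma 2. Here $B(z,\sigma)$ is equivalent to a conjunction of $p$ literals, so its negation is a clause.

(3) Apply Lemma 3 to the chains $\{[n],S_t\}$ or to the partitions $\{S_t,[n]\setminus S_t\}$. Then apply Lemma 5 with $\mu$ and $\nu$ uniform. It yields a restriction of an entry whose correlation with parity is at least $1/(p+1)$ in absolute value. If the entry has size $s$, Håstad's bound gives $(\log s)^{d-1}=\Omega(p/\log p)$. ∎

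By (1) and the results of [1], Pudlák's LIS produces a table with BGSA and polynomial-size circuits on these instances. Theorem 5 shows that no system with PI or SA can achieve polynomial size at bounded depth, although small CNFs suffice for each tree.

**General Circuits.** We say that *polynomial interpolation* holds if every inconsistent propositional pair has an interpolant whose size is bounded by a fixed polynomial in the size of the pair. Polynomial interpolation implies $\mathsf{NP}\cap\mathsf{coNP}\subseteq\mathsf{P/poly}$ [8].

Call a propositional instance *easy* if $\tau(\Phi)\le c_0|\Phi|$, where $c_0$ is the constant of Lemma 2. The framework of [1] also allows *families*, in which different interpolants come from different systems. A family with BGSA defines a *BGSA triple*: three tables such that $I^1_S\wedge I^2_T\implies I^3_{S\cup T}$ for all disjoint $S,T$.

**Theorem 6.** *If polynomial interpolation fails, then none of $\mathrm{cost}_{PI}$, $\mathrm{cost}_{SA}$ and $\mathrm{cost}_{BGSA}$ is polynomially bounded on easy instances. Moreover, the following are equivalent:*

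1. *polynomial interpolation holds;*
2. *every propositional instance has a BGSA triple with entries of polynomial size;*
3. *every easy instance has a BGSA triple with entries of polynomial size.*

The proof is in Appendix B. The equivalence concerns families. For single systems, we claim only the lower bound.

## 6 Conclusions

A system with an interpolation property must choose each interpolant before it knows the tree in which that interpolant will be used. In LRA, the worst-case cost of this is the number of trees for TI and the number of orderings for PI, up to polynomial factors. The framework of [1] therefore cannot be extended to LRA in a way that stays within a polynomial of the best interpolants for each individual tree. A gap also appears in propositional logic, unconditionally at bounded depth, and for general circuits if polynomial interpolation fails. For SA in LRA, the gap is determined only in the exponent, and its value up to a polynomial factor remains open.

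## A Properties of the Construction

**Proof of Lemma 2.** Fix a tree $H$ on $N$, and let $D\subseteq Q$ be the set of triplets it displays. By Lemma 1, $D$ includes at most one codeword. Put $B_H=B(z,\sigma)$ if it includes the codeword $\sigma$, and $B_H=\bot$ if it includes none. Then
$$A\implies\neg B_H,\qquad\qquad B\wedge\bigwedge_{q\in Q\setminus D}\neg y_q\implies B_H. \tag{3}$$

Say that $S$ *splits* a set if it contains some but not all of its elements. Let $J_N=\bot$. For $S\in H\setminus\{N\}$, let $J_S$ be the conjunction of:

- (i) $y_q\to U_q$, for each $q$ such that $S$ splits $X_q$;
- (ii) $V_q$, for each $q$ such that $S$ splits $Y_q$;
- (iii) if $S$ splits $[n]$: the formula $B$, and $\neg y_q$ for each $q\in Q\setminus D$ with $X_q\subseteq S$ or $Y_q\subseteq S$;
- (iv) $\neg B_H$ if $0\in S$, and $B_H$ if $S=[n]$.

Each $J_S$ has size $O(|\Phi|)$.

*Vocabulary.* The formulae in (i) and (ii), and $B$ in (iii), are conjuncts on both sides of the cut. Each $y_q$ occurs in $B$. In (iv), one side contains $A$ and the other contains $B$, so $z$ is shared.

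*Leaves.* A singleton includes no $X_q$ or $Y_q$. Hence $J_{\{i\}}$ consists of conjuncts of $\phi_i$, together with $\neg B_H$ when $i=0$. By (3), $\phi_i\implies J_{\{i\}}$.

*Inner nodes.* Let $R$ have children $S$ and $T$. If one child is $[n]$, then the other is $\{0\}$, and (iv) gives $J_S\wedge J_T\implies\bot$. Assume now that neither child is $[n]$. Then every child that meets $[n]$ splits it. In particular, $J_S\wedge J_T$ contains $B$.

We claim that $J_S\wedge J_T\implies\neg y_q$ whenever $q\in Q\setminus D$ and $R$ includes $X_q$ or $Y_q$.

- If a child includes $X_q$ or $Y_q$, that child meets $[n]$, and $\neg y_q$ is one of its conjuncts by (iii).
- Otherwise, note that $R$ meets both $X_q$ and $Y_q$, because it includes one of them and does not separate $q$. So some child splits $X_q$ and some child splits $Y_q$. Then $J_S\wedge J_T$ contains $y_q\to U_q$ and $V_q$, which imply $\neg y_q$.

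If $R$ splits $X_q$ or $Y_q$, so does the child containing the element of that set which lies in $R$. Thus the conjuncts (i) and (ii) of $J_R$ are inherited from the children. If $0\in R$, a child supplies $\neg B_H$. If $R$ splits $[n]$, then $B$ and the claim give (iii). If $R\supseteq[n]$, the claim applies to every $q\in Q\setminus D$, and (3) gives $B_H$. This completes $J_R$ when $R=[n]$, and contradicts $\neg B_H$ when $R=N$. ∎

**Proof of Lemma 4.** (1) The values $z^*$, $\xi$ and a suitable $w$ satisfy $\phi_0$, which implies $I$.

(2) Let $\mathcal L$ be the layout and $(K_S)$ the extension. For each $q\in\sigma$, choose a member $S_q\in\mathcal L$ that separates $q$. Since $0\notin S_q$, we have $X_q\subseteq S_q$ and $Y_q\cap S_q=\emptyset$. In particular, $S_q\ne[n]$.

For each $S\in\mathcal L$, define a random assignment $\alpha_S$. Set $z=z^*$ and $y=\sigma$. Then, independently for each $q\in Q$:

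- if $q\in\sigma$ and $S\subseteq S_q$, draw $(x_q,u_q)$ from $\mu$;
- otherwise, draw $(x_q,v_q)$ from $\nu$.

Set all remaining variables to $0$.

*The assignment $\alpha_S$ always satisfies $\phi_a$ for $a\in\mathrm{own}(S)$.* It satisfies $B$ by the choice of $z^*$. For $q\notin\sigma$, the variable $y_q$ is false and $V_q$ is true. Now let $q\in\sigma$. If $a\in X_q$, then $a\in S_q$. Since $S$ is the least member containing $a$, we get $S\subseteq S_q$, so $U_q$ is true. If $a\in Y_q$, then $a\in S\setminus S_q$, so $V_q$ is true.

*Passing from a child to its parent.* Let $T$ be a child of $S$, and let $m_T$ be the number of $q\in\sigma$ with $S_q=T$. By laminarity, the only member of $\mathcal L$ that includes $T$ but not $S$ is $T$ itself. So the definitions of $\alpha_T$ and $\alpha_S$ differ only at these $m_T$ triplets.

For each of them, $u_q$ occurs only in $\phi_T$, and $v_q$ only in $\phi_{N\setminus T}$. Hence $K_T$ mentions neither. Switch the corresponding $x_q$ from $\mu$ to $\nu$, one triplet at a time. Conditioning on all other variables shows that each switch changes the probability of $K_T$ by at most $\varepsilon$. Therefore
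$$\Pr[\alpha_S\not\models K_T]\le\Pr[\alpha_T\not\models K_T]+\varepsilon m_T .$$

*Summing over the layout.* Let $e(S)=\Pr[\alpha_S\not\models K_S]$. Since $\alpha_S$ satisfies $\phi_{\mathrm{own}(S)}$, condition (2) and the union bound give
$$e(S)\le\sum_{T\text{ a child of }S}\bigl(e(T)+\varepsilon m_T\bigr).$$
By induction from the leaves, $e([n])\le\varepsilon\sum_{T\ne[n]}m_T=\varepsilon|\sigma|$. Finally, $\alpha_{[n]}$ draws every $(x_q,v_q)$ from $\nu$, and $K_{[n]}=\neg I$. Thus $e([n])=\Pr_\xi[I(z^*,\xi)]$. ∎

## B Other Proofs

**Proof of Theorem 6.** We prove the first assertion together with $(3\to1)$, and then $(1\to2)$. The implication $(2\to3)$ is immediate.

*From tables to interpolants.* Let $(A,B_0)$ be an inconsistent pair. We may assume that both formulae are satisfiable and that $B_0$ has a local variable, since otherwise a constant or $\neg B_0$ is an interpolant. The instance $\Psi(A,B_0)$ has polynomial size and is easy by Lemma 2. Suppose it has a table with PI, a table with SA, or a BGSA triple, with entries of size at most $s$.

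In each case the hypothesis of Lemma 5 holds with formulae of size $O(s)$. For PI and SA, this follows from Lemma 3. For a triple, take $I=I^1_{\{0\}}$ and $K_{S_t}=I^2_{S_t}$ on the layout $\{[n],S_t\}$. Their conjunction implies $I^3_{\{0\}\cup S_t}$, which contradicts $\phi_{[n]\setminus S_t}$, as the extension requires.

Let $Z_A$ and $Z_B$ be the projections of $A$ and $B_0$ on $z$, and let $\delta=1/(p+1)$. Consider the finite zero-sum game in which one player picks $(z',z'')\in Z_A\times Z_B$, while the other picks $f\in\mathcal F$ and gains $f(z')-f(z'')$. The marginals of any mixed strategy of the first player lift to distributions on the models of $A$ and $B_0$. By Lemma 5, the second player has a reply with expected gain at least $\delta$.

By the minimax theorem, some distribution on $\mathcal F$ has a mean $\bar f$ with $\bar f(z')-\bar f(z'')\ge\delta$ for all $z'\in Z_A$ and $z''\in Z_B$. By Hoeffding's inequality and a union bound over the $2^{|z|}$ inputs, some $O(|z|/\delta^2)$ members of $\mathcal F$ have an average within $\delta/3$ of $\bar f$ everywhere. Comparing their sum with a suitable threshold separates $Z_A$ from $Z_B$. This is an interpolant of $(A,B_0)$ of size $O(|z|\,p^2s)$. A polynomial bound on $s$ therefore gives polynomial interpolation.

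$(1\to2)$. Let $\mathbf x$ list the variables of $\Phi$. Encode subsets of $N$ by bit vectors, and let $\mathbf x|S$ be $\mathbf x$ with every variable not shared at $S$ set to $0$. A polynomial-size circuit computes $\mathbf x|S$ from $(S,\mathbf x)$.

Suppose $G_S(\mathbf x)$ and $G'_S(\mathbf x)$ are given by polynomial-size nondeterministic circuits with input $(S,\mathbf x)$. Suppose also that, for each $S$, they are mutually inconsistent, $G_S$ depends only on variables of $\phi_S$, and $G'_S$ depends only on variables of $\phi_{N\setminus S}$. Then the sets
$$\{(S,\mathbf x|S): G_S(\mathbf x)\}\qquad\text{and}\qquad\{(S,\mathbf x|S):G'_S(\mathbf x)\}$$
are disjoint, because two assignments that agree on the shared variables can be combined. Polynomial interpolation gives a polynomial-size circuit $F$ separating these sets. For each $S$, the formula $I_S=F(S,\mathbf x|S)$ uses only variables shared at $S$, follows from $G_S$, and contradicts $G'_S$. Moreover, a single polynomial-size circuit computes it from $(S,\mathbf x)$.

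We apply this step three times:

1. $I^1_S$ separates $\phi_S$ from $\phi_{N\setminus S}$.
2. $I^2_T$ separates $\phi_T$ from $\bigvee_{S\subseteq N\setminus T}\bigl(I^1_S\wedge\phi_{N\setminus(S\cup T)}\bigr)$.
3. $I^3_R$ separates $\bigvee_{S\subseteq R}\bigl(I^1_S\wedge I^2_{R\setminus S}\bigr)$ from $\phi_{N\setminus R}$.

The disjunctions are implemented by guessing $S$. The second pair is inconsistent by the choice of $I^1$, and the third by the choice of $I^2$. The disjuncts with $S=\emptyset$ show that $I^2$ and $I^3$ are tables, and the third step gives BGSA. The polynomial bound is composed with itself only three times, so all entries have polynomial size. ∎
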